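# Ghost Laws as Majorizing Measures: Annealed Construction, Depth Lower Bounds, and Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *ghost law* of a decoder is the distribution of its output when its input is pure Gaussian noise. In the separating example of Xu (2026), this law serves as the prior of a pointwise Gaussian envelope, and the envelope has the right order. We determine how far this extends to general compact sets $T\subset\mathbb R^n$.

Consider chains that start at the origin and repeat one step $r$ times: add Gaussian noise to the last output and apply a norm-regularized nearest-neighbor decoder. In the worst case over $T$, the Fernique–Talagrand functional of the best resulting prior exceeds the Gaussian width by a factor of order exactly
$$n^{1/2^{r+1}}.$$
The lower bound holds for a finite set on a sphere and allows adaptive noise levels and penalties. Thus the ordinary ghost law loses $n^{1/4}$, and $\log_2\log_2 n+O(1)$ rounds are necessary and sufficient for bounded loss. For convex sets and each fixed $r$, the worst loss at a single radius is of order $\sqrt{\log^{(r)}n}$, with an $r$-fold iterated logarithm.

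Without a depth limit, halving the noise in each round and stopping at a random time gives a majorizing measure that is optimal up to a universal constant. This is a short constructive proof of the lower bound in Talagrand's theorem.

## 1 Introduction and Main Results

A pointwise envelope for a Gaussian field is only as good as its prior. Xu (2026) shows that every prior $\mu$ bounds the whole field simultaneously through a pointwise Fernique–Talagrand functional $\Phi_\mu$. Hu and Simchi-Levi (2026) remove the peeling logarithms from that bound. Both theorems leave the choice of $\mu$ open.

The separating example of Xu (2026, Theorem 1.7) suggests a choice: feed pure noise to the norm-regularized nearest-neighbor decoder and use the law of its output. In that example this law, conditioned on the low-norm points, is uniform by symmetry. It gives an envelope of the right order on those points, and its small-ball masses give the matching estimation lower bound.

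We show that without this symmetry the same choice can fail by a polynomial factor, however the decoder is tuned. Feeding the decoder its own output repairs the failure, and we determine how many rounds the repair takes.

Throughout, $T\subset\mathbb R^n$ is compact and contains a nonzero point, $Z\sim N(0,I_n)$, and $X_t=\langle Z,t\rangle$. Every centered Gaussian process on a finite set has such a representation. Put
$$\sigma(x)=|x|,\qquad R_*=\max_{t\in T}|t|,\qquad W=\mathbb E\max_{t\in T}|X_t|\ge\sqrt{2/\pi}\,R_*.$$
For a prior $\mu$ on $T$, with $B(x,\varepsilon)$ the closed Euclidean ball, set
$$h_\mu(x,\varepsilon)=\log\frac1{\mu(B(x,\varepsilon))},$$
$$\Phi_\mu(x)=\int_0^{4\sigma(x)}\sqrt{h_\mu(x,\varepsilon)}\,d\varepsilon,\qquad \overline\Phi_\mu(x)=\int_0^{\infty}\sqrt{h_\mu(x,\varepsilon)}\,d\varepsilon .$$
For finite $T$, every prior satisfies $R_*+\max_x\Phi_\mu(x)\ge cW$ (Fernique, 1975; Xu, 2026, Proposition 1.2). So $W$ is the benchmark. The letters $c,C$ denote positive universal constants, and ties in minimizations are broken by a fixed Borel rule.

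### 1.1 Main annealed ghost theorem

Let $\tau_j=2^{-j}R_*$ for $j\in\mathbb Z$. Given Borel decoders $D_j:\mathbb R^n\to T$ and independent copies $Z_j$ of $Z$, define
$$\theta_0=0,\qquad \theta_j=D_j(\theta_{j-1}+\tau_jZ_j),\qquad \mu=\sum_{j\ge1}\frac{\operatorname{Law}(\theta_j)}{j(j+1)}. \tag{1.1}$$
We call $\mu$ the *annealed ghost law*. We compare it with the risks of the same decoders at a true parameter $x$:
$$\mathsf m_j(x)=\mathbb E|D_j(x+\tau_jZ)-x|^2,\qquad \mathcal A(x)=\sum_{j\ge1}\frac{\mathsf m_j(x)}{\tau_j}.$$

**Theorem 1.1 (Annealed ghost law).** *For arbitrary Borel decoders and every $x\in T$, the prior (1.1) satisfies*
$$\overline\Phi_\mu(x)\le 2\mathcal A(x)+7R_*, \tag{1.2}$$
*and, if $x\ne0$,*
$$\Phi_\mu(x)\le 2\mathcal A(x)+C\sigma(x)\sqrt{\log\Big(e+\log\frac{R_*}{\sigma(x)}\Big)}. \tag{1.3}$$
*If $\Omega:T\to\mathbb R$ is continuous and $D_j(y)$ minimizes $|y-t|^2+2\tau_j\Omega(t)$ over $t\in T$, then*
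$$\mathcal A(x)\le4\Big(\Omega(x)+\mathbb E\max_{t\in T}\{X_t-\Omega(t)\}\Big). \tag{1.4}$$
*In particular, the nearest-neighbor decoder gives*
$$\sup_{x\in T}\overline\Phi_\mu(x)\le 8\,\mathbb E\max_{t\in T}X_t+7R_*. \tag{1.5}$$

If $0\in T$, then $R_*\le\sqrt{2\pi}\,\mathbb E\max_tX_t$, so the right side of (1.5) is at most $26\,\mathbb E\max_tX_t$. This is the lower bound of Talagrand (1987), with the majorizing measure written down.

**Remark (a multiscale algorithmic lower bound).** The lower envelope of Xu (2026, Proposition 1.4) uses a ghost mass at one radius, while his upper envelope integrates over radii. Read from right to left, (1.2) and (1.3) remove this mismatch. They bound the risk of the given decoders, summed over noise levels, from below by the functional that appears in the upper envelope.

**Relationship to existing proofs.** Talagrand (1987) and van Handel (2018) use recursive geometric constructions. Borst, Dadush, Olver and Sinha (2021) compute a majorizing measure by convex programming over the points of $T$. Liu (2025) and Zadik (2026) obtain its existence by minimax duality. Zadik interprets the dual optimizer as a least favorable prior and remarks that the majorizing measure itself is hard to interpret probabilistically. Formula (1.1) gives such an interpretation, and its analysis uses neither partitions nor duality. We know of no earlier construction of this kind.

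Several ingredients are known. Inequality (1.4) is a dyadic, penalized form of the area identities of Pathak and Zhivotovskiy (2026) and Zadik (2026). Its telescoping proof resembles van Handel's interpolation lemma. Lemma 2.2 below is a variant of a calculus lemma of Liu (2025). Alternating denoising with decreasing noise, and bounding the resulting relative entropy by denoising errors, are familiar from generative modeling (Ho, Jain and Abbeel, 2020; Song et al., 2023).

### 1.2 Main depth lower and upper bounds

The norm-regularized decoder of Xu (2026) is
$$\widehat\Theta_\lambda(y)\in\operatorname*{arg\,min}_{t\in T}\{|y-t|^2+\lambda|t|^2\},\qquad\lambda\ge0.$$
It returns a point of $T$ nearest to $y/(1+\lambda)$. A *ghost chain of depth $r$* is a sequence
$$\theta_0=0,\qquad\theta_i=\widehat\Theta_{\lambda_i}(\theta_{i-1}+s_iZ_i),\qquad 1\le i\le r. \tag{1.6}$$
Here $s_i>0$ and $\lambda_i\ge0$ may depend measurably on $Z_1,\dots,Z_{i-1}$ and on independent auxiliary randomness. They may be designed with full knowledge of $T$.

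Let $\mathcal G_r(T)$ be the set of laws of $\theta_I$, where $I\in\{1,\dots,r\}$ is any random index. In particular, $\mathcal G_1(T)$ consists of all mixtures over $(s,\lambda)$ of the laws of $\widehat\Theta_\lambda(sZ)$.

**Theorem 1.2 (Exact loss at depth $r$).** *Let $n,r\ge1$.*

*(i) For every compact $T\subset\mathbb R^n$ there is $\mu\in\mathcal G_r(T)$ with*
$$\sup_{x\in T}\overline\Phi_\mu(x)\le C\,n^{1/2^{r+1}}\,W.$$
*The chain uses $\lambda_i=0$ and a random, nonadaptive noise schedule whose law depends only on $n$, $r$ and $R_*$.*

*(ii) There is a finite $T\subset\mathbb R^n$, all of whose points have the same norm, such that for every $\mu\in\mathcal G_r(T)$ some $x\in T$ and $0<\varepsilon\le\sigma(x)$ satisfy*
$$\Phi_\mu(x)\ge\varepsilon\sqrt{h_\mu(x,\varepsilon)}\ge c\,n^{1/2^{r+1}}\,W.$$

The constants do not depend on $r$. The losses at depths $1,2,3$ are $n^{1/4},n^{1/8},n^{1/16}$, and the loss is bounded exactly when $r\ge\log_2\log_2n-O(1)$.

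**Remark (sampling).** For $n\ge4$, part (i) draws an exact sample from a prior with $\sup_x\overline\Phi_\mu(x)\le CW$ using $\lceil\log_2\log_2n\rceil$ nearest-neighbor calls. If all points have equal norm, each call is a linear optimization. This covers the incidence vectors of spanning trees or of perfect matchings, without listing $T$.

**Remark (the role of the decoder family).** Some restriction on the decoder is needed in part (ii). On a finite set, every prior of full support is the one-step ghost law of a suitably designed penalty (Aurenhammer, Hoffmann and Aronov, 1998). With arbitrary penalties, choosing the penalty is just another way of choosing the prior.

### 1.3 Convex classes

For convex sets the loss is much smaller. Put $L_0=n$ and $L_{i+1}=\max\{1,\log L_i\}$. Let $\log^*n$ be the least $i$ with $L_i=1$.

**Theorem 1.3 (Convex sets at a single radius).** *Let $n,r\ge1$.*

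*(i) For every compact convex $T\subset\mathbb R^n$ there is $\mu\in\mathcal G_r(T)$ such that, for all $x\in T$ and $\varepsilon>0$,*
$$\varepsilon\sqrt{h_\mu(x,\varepsilon)}\le C\sqrt{L_r}\,W,\qquad \overline\Phi_\mu(x)\le C\sqrt{L_r}\,\log(2n)\,W.$$

*(ii) There is a box $T\subset\mathbb R^n$, possibly of lower dimension, such that for every $\mu\in\mathcal G_r(T)$ some $x\in T$ and $0<\varepsilon\le\sigma(x)$ satisfy*
$$\varepsilon\sqrt{h_\mu(x,\varepsilon)}\ge \frac cr\sqrt{L_r}\,W.$$

For fixed $r$ the single-radius bounds match. Bounded single-radius loss forces $L_r=O(r^2)$, so the depth it requires is $(1+o(1))\log^*n$. We do not claim that the bound on $\overline\Phi_\mu$ in part (i) is sharp.

Trade-offs of these two shapes occur elsewhere. Doubly exponential schedules appear in batched bandits (Perchet et al., 2016), and iterated logarithms appear in bounded-round communication (Sağlam and Tardos, 2013).

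### 1.4 Organization

Section 2 proves Theorem 1.1. Sections 3 and 4 prove the two parts of Theorem 1.2. Section 5 treats convex sets, and Section 6 concludes.

## 2 Proof of the Annealed Ghost Theorem

The proof has three steps. We first compute the relative entropy needed to steer the chain toward a fixed point $x$. We then convert such bounds into a bound on the entropy integral. Finally, we sum the decoder's risks over noise levels.

**Lemma 2.1 (Steering).** *Let $\nu$ be the law of $\theta_r$, where $\theta_0=0$ and $\theta_i=D_i(\theta_{i-1}+s_iZ_i)$ with deterministic $s_i>0$. Let $P_i(a)$ be the law of $D_i(a+s_iZ)$. For any laws $\rho_1,\dots,\rho_r$ on $T$, with $\rho_0=\delta_0$,*
$$\mathrm{KL}(\rho_r\|\nu)\le\sum_{i=1}^r\int\mathrm{KL}(\rho_i\|P_i(a))\,\rho_{i-1}(da). \tag{2.1}$$
*If $\rho_i$ is the law of $D_i(x+sZ)$ with $0<s\le s_i$, then*
$$\mathrm{KL}(\rho_i\|P_i(a))\le\frac{|x-a|^2}{2s_i^2}+n\log\frac{s_i}{s}. \tag{2.2}$$

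*Proof.* By the chain rule, the right side of (2.1) is the divergence of $\rho_1\otimes\dots\otimes\rho_r$ from the law of $(\theta_1,\dots,\theta_r)$. Apply data processing to the last coordinate. The right side of (2.2) is at least $\mathrm{KL}(N(x,s^2I)\|N(a,s_i^2I))$, so data processing through $D_i$ gives (2.2). ∎

We will also use that $\mathrm{KL}(\rho\|\mu)\le\mathrm{KL}(\rho\|\nu)+\log(1/\omega)$ whenever $\mu\ge\omega\nu$.

For fixed $\mu$ and $x$, the Gibbs variational formula gives
$$\Lambda_j:=-\log\int e^{-|t-x|^2/\tau_j^2}\,\mu(dt)=\inf_\rho\Big\{\mathrm{KL}(\rho\|\mu)+\frac1{\tau_j^{2}}\int|t-x|^2\rho(dt)\Big\}. \tag{2.3}$$

**Lemma 2.2 (Entropy integral).** *For every $\Delta>0$,*
$$\int_0^\Delta\sqrt{h_\mu(x,\varepsilon)}\,d\varepsilon\le\frac12\sum_{j\in\mathbb Z}\min\Big\{\frac{\Delta^2}{\tau_j},\ \tau_j(\Lambda_j+1)\Big\}.$$

*Proof.* Put $\varepsilon_j=\tau_j\sqrt{\Lambda_j+1}$. Splitting the integral in (2.3) at radius $\varepsilon_j$ gives
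$$e^{-\Lambda_j}\le\mu(B(x,\varepsilon_j))+e^{-\Lambda_j-1}.$$
Hence $h_\mu(x,\varepsilon_j)\le\Lambda_j+1=\varepsilon_j^2/\tau_j^2$.

The integral to be bounded is the area of the region
$$\{(\varepsilon,y):0<\varepsilon<\Delta,\ 0<y<\sqrt{h_\mu(x,\varepsilon)}\}.$$
Cut this region by the sectors $\varepsilon/\tau_j\le y<2\varepsilon/\tau_j$, for $j\in\mathbb Z$. Since $h_\mu(x,\cdot)$ is nonincreasing, a point of the region in sector $j$ has $\varepsilon<\varepsilon_j$. That sector therefore contributes at most $\min\{\Delta,\varepsilon_j\}^2/(2\tau_j)$. ∎

**Lemma 2.3 (Dyadic area inequality).** *If $D_j(y)$ minimizes $|y-t|^2+2\tau_j\Omega(t)$ for each $j\in\mathbb Z$, then for every $x\in T$,*
$$\sum_{j\in\mathbb Z}\frac{\mathsf m_j(x)}{\tau_j}\le4\Big(\Omega(x)+\mathbb E\max_t\{X_t-\Omega(t)\}\Big).$$

*Proof.* Define
$$v_j=\mathbb E\max_{t\in T}\Big\{X_t-X_x-\Omega(t)+\Omega(x)-\frac{|t-x|^2}{2\tau_j}\Big\}.$$
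Taking $t=x$ shows that $v_j\ge0$. Dropping the quadratic term shows that $v_j\le\Omega(x)+\mathbb E\max_t\{X_t-\Omega(t)\}$.

The maximum in $v_j$ is attained at $D_j(x+\tau_jZ)$. Using this point as a candidate in $v_{j-1}$ gives $v_{j-1}-v_j\ge\mathsf m_j(x)/(4\tau_j)$. Sum over $j$. ∎

*Proof of Theorem 1.1.* Apply Lemma 2.1 to the first $j$ steps of (1.1), with $\rho_i$ the law of $D_i(x+\tau_iZ)$. This gives
$$\mathrm{KL}(\rho_j\|\operatorname{Law}(\theta_j))\le\frac{|x|^2}{2\tau_1^2}+\sum_{i=2}^j\frac{\mathsf m_{i-1}(x)}{2\tau_i^2}.$$
Using $\rho_j$ in (2.3), we obtain for $j\ge1$
$$\Lambda_j\le\log\big(j(j+1)\big)+\frac{2|x|^2}{R_*^2}+2\sum_{i=1}^j\frac{\mathsf m_i(x)}{\tau_i^2}.$$
Insert this into Lemma 2.2, using the first entry of the minimum for $j\le0$. Since $\sum_{j\ge i}\tau_j=2\tau_i$,
$$\int_0^\Delta\sqrt{h_\mu(x,\varepsilon)}\,d\varepsilon\le2\mathcal A(x)+\frac{|x|^2+\Delta^2}{R_*}+\frac12\sum_{j\ge1}\min\Big\{\frac{\Delta^2}{\tau_j},\ \tau_j\big(1+\log(j(j+1))\big)\Big\}. \tag{2.4}$$

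For (1.2), take $\Delta=2R_*$, beyond which the integrand vanishes. The middle term is at most $5R_*$. The last term is at most $2R_*$, because $1+\log(j(j+1))\le2j$.

For (1.3), take $\Delta=4|x|$ and put $\ell=\log(e+\log(R_*/|x|))$. The middle term of (2.4) is at most $17|x|$. Let $j_0$ be the least $j\ge1$ with $\tau_j\le|x|/\sqrt\ell$, and note that $\log(ej_0)\le C\ell$. In the last sum, the terms with $j<j_0$ total at most $32|x|\sqrt\ell$, by the first entry of the minimum. The remaining terms total at most $C\tau_{j_0}\log(ej_0)\le C|x|\sqrt\ell$, by the second entry.

Lemma 2.3 gives (1.4), and the choice $\Omega=0$ gives (1.5). ∎

## 3 Proof of the Depth Upper Bound

The annealed chain visits every dyadic noise level. To shorten it, we let the gaps between visited levels roughly double as we move away from the final level.

*Proof of Theorem 1.2(i).* Normalize $R_*=1$, so that $\tau_j=2^{-j}$ and $W\ge\sqrt{2/\pi}$. Every decoder is the nearest-neighbor map $\Pi$.

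**The prior.** Set
$$b=\lceil2^{-r-1}\log_2n\rceil,\qquad J=\lceil\log_2n\rceil-b,\qquad g_q=(2^{q+1}-1)b+q+1.$$
Then $0\le J\le(2^{r+1}-1)b$, and
$$g_{q+1}-2g_q=b-q,\qquad J-2g_{r-1}\le b,\qquad n2^{-J}\le2^b\le2n^{1/2^{r+1}}. \tag{3.1}$$
For $0\le j\le J$, let $\nu_j$ be the final law of the chain with successive noise levels
$$\tau_{j-g_{r-1}},\ \tau_{j-g_{r-2}},\ \dots,\ \tau_{j-g_0}.$$
Mix the $\nu_j$ with weights proportional to $2^{-j}$. The resulting prior $\mu$ belongs to $\mathcal G_r(T)$ and satisfies $\mu\ge2^{-j-1}\nu_j$.

**The steering costs.** Fix $x\in T$ and write $\mathsf m_i=\mathsf m_i(x)$ and $a_i=2^i\mathsf m_i$. Lemma 2.3 gives $\sum_{i\in\mathbb Z}a_i\le4W$.

For $j\ge0$, let $\rho^{(j)}$ be the law of $\Pi(x+\tau_{j-g_0}Z)$. For $j\le J$, Lemma 2.1 gives
$$\mathrm{KL}(\rho^{(j)}\|\nu_j)\le K_j:=\frac12\,4^{j-g_{r-1}}+\frac12\sum_{q=0}^{r-2}4^{j-g_q}\,\mathsf m_{j-g_{q+1}}.$$
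By (3.1),
$$\sum_{j=0}^J2^{-j}K_j\le2^{J-2g_{r-1}}+\frac12\sum_{q=0}^{r-2}2^{b-q}\sum_{j=0}^Ja_{j-g_{q+1}}\le2^b(1+4W). \tag{3.2}$$
For $j>J$, use the chain $\nu_J$ and apply (2.2) in its last step with $s=\tau_{j-g_0}$. This gives
$$\mathrm{KL}(\rho^{(j)}\|\nu_J)\le K_J+n(j-J).$$

**Summation.** By (2.3), for every $j\ge0$,
$$\Lambda_j\le j+1+K_{\min\{j,J\}}+n(j-J)_++4^j\,\mathsf m_{j-g_0}.$$
Together with (3.1), (3.2) and $g_0=b+1$, this gives
$$\sum_{j\ge0}2^{-j}(\Lambda_j+1)\le C+2\sum_{j=0}^J2^{-j}K_j+2n2^{-J}+2^{g_0}\sum_ia_i\le C2^bW.$$
Apply Lemma 2.2 with $\Delta=2$. The terms with $j<0$ contribute at most $2$, so
$$\overline\Phi_\mu(x)\le C2^bW\le Cn^{1/2^{r+1}}W.\qquad∎$$

## 4 Proof of the Depth Lower Bound

The example is a product of $r$ blocks, each consisting of a hub surrounded by a cloud. Large noise makes the decoder select a cloud point. Small noise cannot move the chain from a cloud point to the hub. So each hub can be entered only when the noise lies in a certain window, and we make the $r$ windows disjoint.

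The clouds come from a standard random-polytope argument. For a finite symmetric set $V$, write $\|z\|_V=\max_{v\in V}\langle z,v\rangle$.

**Lemma 4.1 (Clouds).** *Let $p\ge3$ and $\sqrt{\log p}\le\kappa\le\sqrt p/4$. There is a finite symmetric set $V$ of unit vectors in $\mathbb R^p$ such that, for $g\sim N(0,I_p)$,*
$$\mathbb E\|g\|_V\le C\kappa,\qquad\sup_{a\in\mathbb R^p}\mathbb P\{\|a+g\|_V\le\kappa\}\le2e^{-p/4}.$$

*Proof.* Put $t=2\kappa/\sqrt p\le1/2$. If $g_1\ge4\kappa$ and $\sum_{i\ge2}g_i^2\le3p$, then $g_1/|g|\ge t$. Hence a uniform unit vector has inner product at least $t$ with a given unit vector with probability at least
$$\alpha:=\tfrac23\,\mathbb P\{g_1\ge4\kappa\}\ge e^{-C\kappa^2}.$$
Let $V$ consist of $N=\lceil p/\alpha\rceil$ independent uniform unit vectors and their negatives. For every realization, $\mathbb E\|g\|_V\le\sqrt{2\log(2N)}\le C\kappa$.

For fixed $z$ with $|z|>\sqrt p/2$, the probability over $V$ that $\|z\|_V\le\kappa$ is at most $(1-\alpha)^N\le e^{-p}$. The chi-square Chernoff bound gives $\mathbb P\{|g|\le\sqrt p/2\}\le e^{-p/4}$. By Fubini's theorem, some realization of $V$ satisfies the second claim at $a=0$.

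Anderson's inequality (Anderson, 1955) states that translating a symmetric convex set does not increase its standard Gaussian measure. This extends the bound to every $a$. ∎

*Proof of Theorem 1.2(ii).* If $n^{1/2^{r+1}}<64$, take $T=\{\pm e_1\}$ and $\varepsilon=1$. One of the two points has mass at most $1/2$, which proves the claim for a small enough $c$. Assume from now on that $n^{1/2^{r+1}}\ge64$.

**Parameters.** Put
$$p=\lfloor n/r\rfloor-1,\qquad u=\sqrt p,\qquad\beta=p^{1/2^{r+1}}.$$
Then $p\ge n/(2r)$, so $\beta\ge\frac12n^{1/2^{r+1}}\ge32$. Define
$$\varepsilon_{r-q}=\frac{2^{-q-1}\beta^{2^q}}{u}\qquad(0\le q\le r),$$
and, for $1\le\ell\le r$,
$$R_\ell=\frac{\varepsilon_{\ell-1}}2,\qquad\delta_\ell=\frac{\varepsilon_\ell}{R_\ell},\qquad\kappa_\ell=2u\delta_\ell.$$
With $q=r-\ell$, direct substitution gives
$$\delta_\ell=4\beta^{-2^q}\le\frac18,\qquad 8\sqrt u\le\kappa_\ell\le\frac u4,\qquad\varepsilon_\ell\kappa_\ell=4\cdot2^{-q}. \tag{4.1}$$
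Also $R_1\le1/8$ and $R_{\ell+1}\le R_\ell/16$, and the $\varepsilon_\ell$ decrease with $\ell$.

**The set.** Let $V_\ell$ be given by Lemma 4.1 with $\kappa=\kappa_\ell$. In $\mathbb R\times\mathbb R^p$, define
$$T_\ell=\{(R_\ell,0)\}\cup\Big\{\big(\sqrt{R_\ell^2-\varepsilon_\ell^2},\ \varepsilon_\ell v\big):v\in V_\ell\Big\}.$$
The first point is the hub, and the others form the cloud. Set $T=T_1\times\dots\times T_r$, which embeds in $\mathbb R^n$, and let $x$ be the point consisting of all $r$ hubs. By (4.1),
$$W\le\sum_{\ell=1}^r(R_\ell+C\varepsilon_\ell\kappa_\ell)\le C.$$
Moreover, $B(x,\varepsilon_r)\cap T=\{x\}$ and $\varepsilon_r\le|x|$.

All points of $T$ have the same norm. Hence, for every $\lambda$, the decoder maximizes $\langle y,t\rangle$ over $T$, and it does so separately in each block.

**A good event.** Fix a chain (1.6), a step $i$ and a block $\ell$. Write $(a^0,a')$, $(z^0,z')$ and $(y^0,y')$ for the components in this block of $\theta_{i-1}$, $Z_i$ and $\theta_{i-1}+s_iZ_i$. Consider the conditions
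$$z^0\le u,\qquad\|y'\|_{V_\ell}>s_i\kappa_\ell,\qquad\langle z',v\rangle\ge-u\ \text{ if }a'=\varepsilon_\ell v\text{ with }v\in V_\ell. \tag{4.2}$$
Given the past, $s_i$ and $\theta_{i-1}$ are fixed. By Lemma 4.1 and the Gaussian tail bound, (4.2) fails with probability at most $4e^{-p/4}$.

Let $E$ be the event that (4.2) holds for all $i$ and $\ell$. Since $p\ge32^{2^{r+1}}$,
$$\mathbb P(E^c)\le4r^2e^{-p/4}\le e^{-p/8}.$$

**Selecting a hub requires small noise.** Work on $E$, and suppose that step $i$ selects the hub of block $\ell$. Comparing the score of the hub with the scores of the cloud gives
$$\varepsilon_\ell\|y'\|_{V_\ell}\le\Big(R_\ell-\sqrt{R_\ell^2-\varepsilon_\ell^2}\Big)y^0.$$
Thus $y^0\ge0$, and since $\delta_\ell\le1/8$,
$$\|y'\|_{V_\ell}\le\tfrac23\delta_\ell\,y^0\le\tfrac23\delta_\ell(a^0+s_iu). \tag{4.3}$$
By (4.2), the left side exceeds $2s_iu\delta_\ell$. Therefore
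$$2s_iu<a^0\le R_\ell. \tag{4.4}$$
At the first step $a^0=0$, so that step selects no hub.

**Entering a hub requires large noise.** Suppose in addition that block $\ell$ was at a cloud point before step $i$, say $a'=\varepsilon_\ell v$. Then
$$\|y'\|_{V_\ell}\ge\langle y',v\rangle\ge\varepsilon_\ell-s_iu.$$
By (4.3), $\varepsilon_\ell-s_iu\le\frac23\varepsilon_\ell+\frac1{12}s_iu$, so $s_iu\ge\varepsilon_\ell/4$. Together with (4.4), a move from cloud to hub in block $\ell$ requires
$$\frac{\varepsilon_\ell}4\le s_iu<\frac{\varepsilon_{\ell-1}}4. \tag{4.5}$$

**Counting steps.** The intervals (4.5) are disjoint for different $\ell$. On $E$, no block is at its hub after the first step, and each later step adds at most one. None of $\theta_1,\dots,\theta_r$ can therefore equal $x$.

It follows that $\mu(\{x\})\le e^{-p/8}$ for every $\mu\in\mathcal G_r(T)$. Hence
$$\varepsilon_r\sqrt{h_\mu(x,\varepsilon_r)}\ge\frac{\beta}{2u}\sqrt{\frac p8}=\frac\beta{\sqrt{32}}\ge c\,n^{1/2^{r+1}}W.$$
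Since $h_\mu(x,\cdot)$ is nonincreasing and $\varepsilon_r\le\sigma(x)$, the left side is at most $\Phi_\mu(x)$. ∎

## 5 Proof of the Convex Bounds

Projection onto a convex set is constant along outward normal rays. This lets a step with large noise imitate a step with small noise, at a cost that is only logarithmic in the ratio of the two.

**Lemma 5.1 (Convex steering).** *Let $T$ be compact and convex, with projection $\Pi$. For $x\in T$, $a\in\mathbb R^n$ and $0<s\le\tau$, we have $\mathbb E|\Pi(x+sZ)-x|^2\le sW$ and*
$$\mathrm{KL}\big(\operatorname{Law}\Pi(x+sZ)\,\big\|\,\operatorname{Law}\Pi(a+\tau Z)\big)\le\frac{|x-a|^2}{\tau^2}+\min\Big\{n,\frac Ws\Big\}\log\frac\tau s.$$

*Proof.* Put $f(z)=(\Pi(x+sz)-x)/s$. The variational inequality for projections gives $|f(z)|^2\le\langle z,f(z)\rangle$.

The map $f$ is $1$-Lipschitz and is the gradient of a convex function. So almost everywhere its derivative $\nabla f$ is symmetric, with eigenvalues in $[0,1]$. Gaussian integration by parts gives
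$$\mathbb E|f(Z)|^2\le\mathbb E\langle Z,f(Z)\rangle=\mathbb E\operatorname{tr}\nabla f(Z)\le\min\{n,W/s\}. \tag{5.1}$$
This proves the first claim.

Let $\gamma=1-s/\tau\in[0,1)$ and $S(z)=z-\gamma f(z)$. The map $S$ is a bi-Lipschitz bijection of $\mathbb R^n$. With $\theta=\Pi(x+sz)$,
$$x+\tau S(z)=\theta+\frac\tau s(x+sz-\theta).$$
This point lies on the same normal ray as $x+sz$, so its projection is also $\theta$.

Put $\xi=(a-x)/\tau$ and apply data processing through $z\mapsto\Pi(x+\tau z)$. By change of variables, the divergence in the lemma is at most
$$\mathrm{KL}\big(\operatorname{Law}S(Z)\,\|\,N(\xi,I)\big)=\tfrac12\mathbb E\big[|S(Z)-\xi|^2-|Z|^2\big]-\mathbb E\log\det(I-\gamma\nabla f(Z)).$$
The first term is at most
$$-\gamma\,\mathbb E\langle Z,f(Z)\rangle+\gamma^2\,\mathbb E|f(Z)|^2+|\xi|^2\le|\xi|^2.$$
For the second term, convexity gives $-\log(1-\gamma v)\le v\log(\tau/s)$ for $v\in[0,1]$. Sum this over the eigenvalues of $\nabla f(Z)$ and use (5.1). ∎

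*Proof of Theorem 1.3(i).* Normalize $W=1$, so that $R_*^2\le2$. If $L_i<2$ for some $1\le i<r$, replace $r$ by the least such $i$. This changes $L_r$ by a factor of at most $2$. We may therefore assume that $L_i\ge2L_{i+1}$ for $1\le i<r$.

For an integer $1\le k\le n$, set
$$k_i=k(L_r/L_i)^2\qquad(0\le i\le r).$$
These numbers are nondecreasing, $k_r=k$, and
$$\log\frac{k_i}{k_{i-1}}\le2L_i,\qquad\sum_{i=1}^rk_iL_i\le2kL_r,\qquad k_0^2\le kL_r.$$
Let $\nu_k$ be the final law of the chain with $s_i=1/k_{i-1}$ and $\lambda_i=0$. Mix the $\nu_k$ with weights proportional to $2^{-k}$ to obtain $\mu$, so that $\mu\ge2^{-k}\nu_k$.

Fix $x\in T$, and for $v>0$ let $\rho^{(v)}$ be the law of $\Pi(x+Z/v)$. Apply (2.1) with $\rho_i=\rho^{(k_i)}$, and bound each term by Lemma 5.1:
$$\mathrm{KL}(\rho^{(k)}\|\nu_k)\le2k_0^2+\sum_{i=2}^rk_{i-1}+\sum_{i=1}^rk_i\log\frac{k_i}{k_{i-1}}\le8kL_r.$$
For $k>n$, use the chain $\nu_n$ and replace only the last target law by $\rho^{(k)}$. By Lemma 5.1, this adds at most $n\log(k/n)$. So for every integer $k\ge1$, with $k'=\min\{k,n\}$,
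$$\mathrm{KL}(\rho^{(k)}\|\mu)\le9k'L_r+n\log(k/k').$$

By Markov's inequality, $\rho^{(k)}$ gives mass at least $1/2$ to $B(x,\sqrt{2/k})$. We now use the binary data-processing inequality
$$\mathrm{KL}(\rho\|\mu)\ge\rho(B)\log\frac1{\mu(B)}-\log2,$$
as in Chen et al. (2024) and Xu (2026). It gives
$$h_\mu\big(x,\sqrt{2/k}\big)\le20k'L_r+2n\log(k/k')\le22kL_r. \tag{5.2}$$

For $\varepsilon\le2R_*$, take $k=\lceil2/\varepsilon^2\rceil\le10/\varepsilon^2$. Then $\varepsilon^2h_\mu(x,\varepsilon)\le CL_r$. For larger $\varepsilon$ the entropy vanishes. This is the first claim.

By that claim, radii above $n^{-1/2}$ contribute at most $C\sqrt{L_r}\log(2n)$ to $\overline\Phi_\mu(x)$. By the first inequality in (5.2), the remaining radii contribute at most
$$C\int_0^{n^{-1/2}}\sqrt{n\Big(L_r+\log\frac3{n\varepsilon^2}\Big)}\,d\varepsilon\le C\sqrt{L_r}.\qquad∎$$

*Proof of Theorem 1.3(ii).* If $L_r<1600r$, take the segment $T=[-e_1,e_1]$. One of the balls $B(\pm e_1,1/2)$ has mass at most $1/2$, which proves the claim. Assume from now on that $L_r\ge1600r$.

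**The box.** Let $t_r$ be the largest power of two not exceeding $L_r/800$, so that $t_r\ge L_r/1600\ge r$. Define downward
$$t_{\ell-1}=2^{400t_\ell}\qquad(\ell=r,\dots,1).$$
Since $800\cdot2^{400t}\le e^{800t}$ for $t\ge1$, induction gives $800t_\ell\le L_\ell$ for all $\ell$.

Put $M=2t_0$ and $p_\ell=M/t_\ell$. The $p_\ell$ are distinct even powers of two, they are at most $M$, and their sum is at most $4t_0\le n$. Let
$$T=\prod_{\ell=0}^r\Big[-\frac1{p_\ell},\frac1{p_\ell}\Big]^{p_\ell},\qquad\text{so that}\quad W\le r+1.$$
In block $\ell$, let $x$ have half of its coordinates equal to $1/p_\ell$ and the other half equal to $0$.

Let $F_\ell$ be the set of points of block $\ell$ whose coordinates all have the same absolute value. For $\theta\in T$, let $d_\ell(\theta)$ be $\sqrt{p_\ell}$ times the distance from block $\ell$ of $\theta$ to $F_\ell$. Then $d_\ell(0)=0$ and $d_\ell(x)=1/2$.

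Step $i$ of a chain clips $\alpha_i\theta_{i-1}+s_i'Z_i$ to the box, where $\alpha_i=1/(1+\lambda_i)$ and $s_i'=\alpha_is_i$.

**Small noise barely increases $d_\ell$.** Suppose that $Ms_i'\le\sqrt{t_\ell}/(24r)$. With conditional probability at least $1-e^{-M}$, block $\ell$ of $Z_i$ has norm at most $3\sqrt M$. Clipping is $1$-Lipschitz and fixes $F_\ell$, and $\alpha_iF_\ell\subset F_\ell$. So on this event,
$$d_\ell(\theta_i)\le d_\ell(\theta_{i-1})+\frac1{8r}.$$

**Large noise resets $d_\ell$.** Suppose that $Ms_i'\ge t_\ell e^{128t_\ell}$. Given the past, the coordinates of block $\ell$ land strictly inside their interval independently, each with probability at most $1/(p_\ell s_i')\le e^{-128t_\ell}$. The probability that at least $p_\ell/64$ of them do so is at most $2^{p_\ell}e^{-2M}\le e^{-M}$. Otherwise, comparison with the nearest vertex gives $d_\ell(\theta_i)\le1/8$.

**Counting steps.** The $r+1$ windows
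$$\Big(\frac{\sqrt{t_\ell}}{24r},\ t_\ell e^{128t_\ell}\Big),\qquad0\le\ell\le r,$$
are disjoint, because $\sqrt{t_{\ell-1}}=2^{200t_\ell}\ge24r\,t_\ell e^{128t_\ell}$.

The exceptional events of the last two paragraphs have total probability at most $r(r+1)e^{-M}\le e^{-M/2}$. Consider a realization outside them. Some window, say that of block $\ell$, contains none of the $r$ numbers $Ms_i'$. For this block, $d_\ell(\theta_i)\le1/4$ at every step. Hence, for all $i$,
$$|\theta_i-x|\ge\frac1{4\sqrt{p_\ell}}\ge\frac1{4\sqrt{p_r}}.$$
With $\varepsilon=1/(5\sqrt{p_r})\le|x|$, we conclude that
$$\varepsilon^2h_\mu(x,\varepsilon)\ge\frac{M}{50p_r}=\frac{t_r}{50}\ge cL_r.$$
Since $W\le2r$, the claim follows. ∎

## 6 Conclusion

The one-step ghost law gives the right envelope in the example of Xu (2026), but in general it loses a factor $n^{1/4}$, whatever the noise level and norm penalty. Each further round replaces the worst-case loss by its square root, up to constants. The annealed chain loses only a constant and provides an explicit majorizing measure for every finite Gaussian process.

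Two questions remain open. For convex sets, our bounds on the full functional at fixed depth differ by a factor of order $\log n$. Our lower bounds also concern only the chains (1.6), in which each query is centered at the last output. They do not cover procedures that combine several earlier outputs, and we do not know whether such procedures can sample an optimal majorizing measure with $o(\log\log n)$ decoder calls.
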